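# A Trichotomy for Prediction with Limited Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with limited advice, in which a player competes with $N$ experts but observes only $M$ of them per round. Seldin, Bartlett, Crammer and Abbasi-Yadkori showed that the minimax regret over $T$ rounds is $\tilde\Theta(\sqrt{NT/M})$. They asked whether assumptions on the loss or on the class of experts can make both the regret and the advice sub-polynomial in $N$. We characterize the classes for which this is possible.

For classes of binary classifiers there are three cases. If the star number is finite, a constant number of queries per round gives regret $O(\sqrt{T\ln^3N})$. If the star number is infinite and the VC dimension is finite, the regret is linear for $\Omega(N/M)$ rounds, and three queries per round give regret $\tilde O(\sqrt{N^{1-1/d}T}+N)$, where $d$ is the growth exponent of the class. The exponent $1-1/d$ is optimal for linear classifiers in $\mathbb R^d$ and every constant $M$. If the VC dimension is infinite, the worst-case rate cannot be improved. For arbitrary bounded losses, we show that a one-sided star number decides the question. We also treat individual pools of experts and paid observations.

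## 1. Introduction

We study how the structure of the experts affects the price of consulting only a few of them. In the game of *prediction with limited advice* (Seldin et al., 2014), the player selects $M$ of $N$ experts on each round, follows one of them, and learns nothing about the losses of the others. The game models a pool of predictors that are expensive to run. If the losses are arbitrary, the restriction multiplies the regret by about $\sqrt{N/M}$, so large pools are of little use.

Predictors in a pool are usually related, and the losses of a few may say much about the rest. Seldin et al. (2014, Section 4) asked whether some assumption on the loss function or the class of experts permits sub-polynomial dependence on $N$ with a sub-polynomial amount of advice. We answer this question in their protocol: the budget holds on every round, the queries of a round are chosen together, and only losses are revealed.

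Our main result concerns pools drawn from an arbitrary class of binary classifiers. For a sufficiently large constant budget it reads as follows.

| Class | Example | Minimax regret |
|---|---|---|
| Finite star number | Decision stumps in $\mathbb R^k$ | $\tilde\Theta(\sqrt T)$ |
| Infinite star number, finite VC dimension | Halfspaces in $\mathbb R^d$, $d\ge2$ | $\Omega(\min\{T,N\})$ and $\tilde O(\sqrt{N^{1-1/d}T}+N)$ |
| Infinite VC dimension | All classifiers | $\tilde\Theta(\min\{T,\sqrt{NT}\})$ |

Thus no class has an intermediate behavior. Either constantly many queries per round are nearly as good as full information, or some pools require $\Omega(N)$ queries in total before the average regret becomes small.

We then consider arbitrary losses in $[0,1]$ and show that there is only one obstruction. It is a large set of experts, any one of which can become better without changing the losses of the others. Finally, we give a criterion for a single given pool, and we extend the results to the game with paid observations.

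### 1.1. Related Work

Most subsequent work on limited advice retains a polynomial dependence on $N$. This includes bandits with limited advice (Kale, 2014), losses with a small range (Thune & Seldin, 2018), and exp-concave losses (Saad & Blanchard, 2023). Shamir (2014) proved that the worst-case lower bound persists when the player may extract any $M$ bits from each loss vector.

The closest results concern particular structures. Zuo (2026) studies ordered experts with two observations per round. That work obtains nearly the full-information rate for monotone loss components, and $\tilde\Theta(\sqrt T+N)$ for losses of bounded variation when $N\le T$. Eldowa et al. (2026) use two observations and a telescoping estimator for losses that are compatible with a given tree. Our results assume no order or tree, and they come with converses. General variational characterizations of adversarial games with partial feedback are also known (Lattimore & György, 2021; Foster et al., 2022). They reduce our question to an optimization problem for each game, but do not say which classes make its value small.

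We use several existing ideas. The star number and its relation to teaching sets come from active learning (Hanneke & Yang, 2015), and a scale-sensitive version appears in Foster et al. (2021). Our leave-one-out argument is a one-sided form of that of Kane et al. (2017). Randomized telescoping estimators come from multilevel Monte Carlo (Heinrich, 1998; Rhee & Glynn, 2015). The decomposition in Lemma 9 is due to Atminas (2022), and we include a self-contained proof. The middle case uses paths with low crossing number (Chazelle & Welzl, 1989). Its lower bound uses a factorization norm, as Edmonds et al. (2020) do for local privacy.

## 2. Main Results

We first define the game. Sections 2.1 to 2.4 then treat classifiers, general losses, individual pools and paid observations. The main arguments are in Section 3, and the remaining ones are in the appendix.

Let $\mathcal H$ be a set of potential experts and let $\mathcal L$ be a set of functions $\ell:\mathcal H\to[0,1]$. The set $\mathcal L$ encodes the assumptions on the loss function and the experts. A *pool* is a set $P\subseteq\mathcal H$ of $N\ge2$ experts. The player knows $P$, $\mathcal L$ and $T$. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in\mathcal L$.

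> **Limited Advice Game with Loss Class $\mathcal L$**
>
> For $t=1,\dots,T$:
> 1. The player selects a set $\mathcal O_t\subseteq P$ with $|\mathcal O_t|\le M$ and an expert $H_t\in\mathcal O_t$.
> 2. The player incurs the loss $\ell_t(H_t)$ and sees $\ell_t(h)$ for $h\in\mathcal O_t$.

The regret is
$$\mathbb E\sum_{t=1}^T\ell_t(H_t)-\min_{h\in P}\sum_{t=1}^T\ell_t(h).$$
We write $R_T(P,M)$ for its minimax value, and $R_T(N,M)$ for the supremum over pools of size at most $N$.

A family of games is *sub-polynomial* if, as $N\to\infty$, regret $o(T)$ is achievable for some $M=N^{o(1)}$ and $T=N^{o(1)}$. This is a weak requirement. It follows from any bound $N^{o(1)}T^\theta$ with a fixed $\theta<1$ and $M=N^{o(1)}$.

A *pattern* on $S\subseteq P$ is the restriction of some $\ell\in\mathcal L$ to $S$. The *optimistic completion* of $\ell$ from $S$ is
$$\underline\ell_S(h)=\inf\{\ell'(h):\ \ell'\in\mathcal L,\ \ell'=\ell\text{ on }S\}.$$
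It depends only on the losses in $S$, and it is nondecreasing in $S$. It satisfies $0\le\underline\ell_S\le\ell$, and it equals $\ell$ on $S$.

### 2.1. Classes of Classifiers

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, and let $\mathcal L$ consist of the functions $\ell_{x,y}(h)=\mathbb 1\{h(x)\ne y\}$ for $x\in\mathcal X$ and $y\in\{0,1\}$. The player has access to an instance only through the experts.

The *star number* $\mathfrak s$ is the supremum of all $n$ for which there are $x_1,\dots,x_n\in\mathcal X$ and $h_0,\dots,h_n\in\mathcal H$ such that $h_j(x_i)\neq h_0(x_i)$ exactly when $j=i$. The class has *growth exponent* $d$ if it realizes $O(m^d)$ labelings of any $m$ instances. By Sauer's lemma, this holds whenever $d$ is at least the VC dimension. Halfspaces in $\mathbb R^d$ have growth exponent $d$.

**Theorem 1.** *Every class of binary classifiers falls under exactly one of the following cases.*

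*(i) The star number $\mathfrak s$ is finite. Then there is a constant $C_{\mathfrak s}$ such that, for all $N$, all $T$ and all $M\ge2\mathfrak s+3$,*
$$R_T(N,M)\le C_{\mathfrak s}\sqrt{T\ln^3N}.$$

*(ii) The star number is infinite and the VC dimension is finite. Then for every growth exponent $d>1$ there is a constant $C$ such that, for $3\le M\le N$,*
$$\frac14\min\left\{T,\Big\lfloor\frac N{2M}\Big\rfloor\right\}\le R_T(N,M)\le C\sqrt{\Big(1+\frac{N^{1-1/d}}M\Big)T\ln^3N}+C\frac NM\ln^2N.$$

*(iii) The VC dimension is infinite. Then, for $M\le N$ and $T\ge N/M$,*
$$0.03\sqrt{NT/M}\le R_T(N,M)\le2\sqrt{(N/M)T\ln N}.$$

Case (i) is achieved by Algorithm 1. A sample of $m$ experts determines the losses of all but an $O(1/m)$ fraction of the pool, but the player cannot afford to query the sample. The algorithm therefore *guesses* the pattern on the sample and checks the guess with a few queries. A *teaching set* for a pattern $\lambda$ on $S$ is a set $D\subseteq S$ such that no other pattern on $S$ agrees with $\lambda$ on $D$. Querying $D$ checks the guess $\lambda$.

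The difficulty is that a sample may carry $m^k$ patterns for a large $k$, which would make the variance polynomial. We avoid this by splitting the pool into a bounded number of groups, each carrying only $O(m)$ patterns. A guess is then correct with probability $\Omega(1/m)$, which balances the $O(1/m)$ error.

> **Algorithm 1** Guess and verify.
>
> **Input:** a partition of $P$ into groups, with $G(h)$ the group of $h$, and a learning rate $\eta$. Both are specified in Section 3.1. Let $K=\lceil\log_2N\rceil$.
>
> For $t=1,\dots,T$:
> 1. Let $q_t(h)\propto\exp(-\eta\sum_{t'<t}L_{t'}(h))$ and draw $H_t\sim q_t$.
> 2. Draw $h_1,h_2,\dots$ independently from $q_t$, without querying them. Let $S_k=\{h_1,\dots,h_{2^k}\}$ for $0\le k<K$, and let $S_K=P$.
> 3. Draw $k$ uniformly from $\{0,\dots,K\}$. List all pairs $(G,\lambda)$ in which $G$ is a group and $\lambda$ is a pattern on $S_k\cap G$. Let $n_k$ be their number, and draw one uniformly.
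> 4. Let $D$ be a minimal teaching set for $\lambda$. Follow $H_t$ and query $D\cup\{H_t\}$.
> 5. If $\ell_t=\lambda$ on $D$, set $L_t(h)=(K+1)\,n_k\,(u_k(h)-u_{k-1}(h))$ for $h\in G$. All other entries of $L_t$ are zero.
>
> Here $u_{-1}=0$, and $u_k(h)$ is the optimistic completion of $\ell_t$ from $S_k\cap G(h)$, evaluated at $h$.

The next result shows that the exponent in case (ii) cannot be improved. For a matrix $A$, let
$$\gamma_2(A)=\max_{\mu,q}\big\|\operatorname{diag}(\mu)^{1/2}A\operatorname{diag}(q)^{1/2}\big\|_{\rm tr}.$$
Here $\mu$ and $q$ range over distributions on the rows and the columns, and $\|\cdot\|_{\rm tr}$ is the sum of the singular values.

**Theorem 2.** *Let $P$ be a pool of classifiers, and let $A$ be the $n\times N$ matrix of its distinct prediction vectors. For $T\ge nN$,*
$$R_T(P,M)\ge\frac{\gamma_2(A)-2}{46}\sqrt{\frac T{2^M}}.$$
*In particular, for halfspaces in $\mathbb R^d$ with $d\ge2$, there is a constant $C_d$ such that, for all large $N$ and all $T\ge C_dN^{d+1}$,*
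$$R_T(N,M)\ge\frac1{C_d}\sqrt{\frac{N^{1-1/d}\,T}{2^M\ln N}}.$$

For every constant $M\ge3$, the long-horizon minimax regret for halfspaces is therefore $\tilde\Theta(\sqrt{N^{1-1/d}T})$.

### 2.2. General Losses

Now let $\mathcal L$ be arbitrary. For $\alpha\ge0$, experts $h_1,\dots,h_n$ form a *one-sided $\alpha$-star* if there are $\ell^0,\dots,\ell^n\in\mathcal L$ such that, for each $i\ge1$,
$$\ell^i(h_i)<\ell^0(h_i)-\alpha,\qquad \ell^i(h_j)=\ell^0(h_j)\quad\text{for }j\ne i.$$
Let $s(\alpha)$ be the supremum of the sizes of such stars.

**Theorem 3.** *For every $\alpha\ge0$,*
$$R_T(N,M)\le\Big(\alpha+\frac{s(\alpha)}{M+1}\Big)T+2\sqrt{T\ln N}.\tag{1}$$
*If $s(\alpha)=\infty$ for some $\alpha>0$, then*
$$R_T(N,M)\ge\frac\alpha4\min\left\{T,\Big\lfloor\frac N{2M}\Big\rfloor\right\}.\tag{2}$$
*Hence $\mathcal L$ is sub-polynomial if and only if $s(\alpha)<\infty$ for all $\alpha>0$. In that case, any fixed positive average regret is reached in $O(\ln N)$ rounds with a budget independent of $N$.*

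The loss function matters. Consider linear predictors $w$ and instances $x$ in the unit ball of $\mathbb R^k$, with the hinge loss $\frac12\max\{0,1-y\langle w,x\rangle\}$. In a one-sided star all values of $\ell^0$ are positive. Therefore $\langle w_j,y_ix_i-y_0x_0\rangle$ vanishes exactly when $j\ne i$. The $w_j$ are then linearly independent, so $s(0)\le k$. Under the zero-one loss, the same predictors have infinite star number once $k\ge3$.

Outside classification, the term of order $T/M$ in (1) is close to unavoidable.

**Theorem 4.** *For every integer $s\ge1$ there is a class of $\{0,1\}$-valued losses with $s(0)\le s$ such that, for all $T$, all $M$ and all $N\ge6^sT(M+1)^s$,*
$$R_T(N,M)\ge\frac1{192}\Big(\frac T{M+1}\Big)^{s/(s+1)}.$$

### 2.3. Individual Pools

A difficult class may contain easy pools. For example, in the pool of all $2^k$ parities on $\{0,1\}^k$, the losses of $k+1$ experts determine all the others. For a pool with finitely many patterns, define the *certification gap*
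$$g(m)=\max_\mu\ \min_{S\subseteq P,\ |S|\le m}\Big(\min_{h\in P}\mathbb E_{\ell\sim\mu}\,\ell(h)-\min_{h\in P}\mathbb E_{\ell\sim\mu}\,\underline\ell_S(h)\Big),$$
where $\mu$ ranges over distributions on the patterns. It measures how well $m$ experts can certify that no much better expert exists.

**Theorem 5.** *If there are $n$ patterns on $P$, then*
$$\frac T2\,g\big(M\lceil8T\ln n\rceil\big)-\sqrt{2T}\le R_T(P,M)\le T\,g(M-1)+2\sqrt{T\ln N}.$$
*A sequence of pools of binary classifiers is sub-polynomial if and only if $g(m)\to0$ for some $m=N^{o(1)}$. The same holds for arbitrary losses when $\ln n=N^{o(1)}$.*

### 2.4. Paid Observations

In the second game of Seldin et al. (2014), the set $\mathcal O_t$ is arbitrary and need not contain $H_t$. Each observation adds a cost $c$ to the regret. Let $R_T^c(N)$ be the minimax value over pools of size at most $N$. Their bound for arbitrary losses is $\tilde O((cN)^{1/3}T^{2/3}+\sqrt T)$.

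**Theorem 6.** *If $s(0)\le s$, where $s\ge1$, then for a universal constant $C$,*
$$R_T^c(N)\le C\big((cs)^{1/3}T^{2/3}+\sqrt T\big)\ln N.$$
*If $s(\alpha)=\infty$ for some $\alpha>0$, then $R_T^c(N)\ge\min\{\alpha T/8,\ cN/4\}$.*

The proof also gives regret $\tilde O(\sqrt{(1+s/M)T})$ with $M$ observations per round *on average*. By Theorem 4, an average budget can therefore be polynomially stronger than a per-round budget. For arbitrary losses the two are equivalent up to logarithmic factors.

## 3. Proofs

All our upper bounds use exponential weights. We write $\langle q,v\rangle=\sum_hq(h)v(h)$, and $\mathbb E_t$ for expectation given the rounds before $t$.

**Lemma 7.** *Let $q_t(h)\propto\exp(-\eta\sum_{t'<t}L_{t'}(h))$, and let $W\ge0$. Suppose that, for all $t$ and $h$,*
$$\mathbb E_t\,\ell_t(H_t)-\ell_t(h)\le\mathbb E_t\big[\langle q_t,L_t\rangle-L_t(h)\big]+\beta,$$
*and that $\mathbb E_t\langle q_t,L_t^2\rangle\le V$ and $L_t(h)\ge-W$. With $\eta=\min\{1/W,\sqrt{\ln N/(VT)}\}$, the regret is at most*
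$$\beta T+2\sqrt{VT\ln N}+W\ln N.$$

*Proof.* We have $e^{-x}\le1-x+x^2$ for $x\ge-1$. The standard potential argument (Cesa-Bianchi & Lugosi, 2006) then gives
$$\sum_t\big(\langle q_t,L_t\rangle-L_t(h)\big)\le\frac{\ln N}\eta+\eta\sum_t\langle q_t,L_t^2\rangle.$$
Take expectations and substitute $\eta$. ∎

**Lemma 8.** *Partition $P$ into at most $f$ groups and fix $\ell\in\mathcal L$. Let $S$ consist of $m$ independent draws from a distribution $q$ on $P$, and let $h$ be one more draw. Then*
$$\mathbb P\big(\underline\ell_{S\cap G(h)}(h)<\ell(h)-\alpha\big)\le\frac{f\,s(\alpha)}{m+1}.$$

*Proof.* Among the $m+1$ draws, call a draw bad if the event holds with that draw as $h$ and the other draws as $S$. An expert that is drawn twice is not bad. Each bad draw has a witness in $\mathcal L$ that agrees with $\ell$ on all other draws in its group and is more than $\alpha$ smaller at that draw. The bad draws of one group therefore form a one-sided $\alpha$-star with $\ell^0=\ell$. At most $f\,s(\alpha)$ draws are bad, and exchangeability gives the claim. ∎

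The next two lemmas are proved in the appendix.

**Lemma 9** (Atminas, 2022)**.** *For every $r\ge1$ there is a number $f(r)$ with the following property. Suppose that a finite $0/1$ matrix has no $(r+1)\times(r+1)$ submatrix that is a permutation matrix or the complement of one. Then its rows and its columns can each be split into at most $f(r)$ groups so that, within every block, any two rows are comparable coordinatewise.*

**Lemma 10.** *If a pool of binary classifiers has $R_T(P,M)<T/8$, then there are at most $2(N+1)^{12MT}$ patterns on $P$.*

In the lower bounds we use random loss sequences. The minimax regret is at least the expected loss of the player minus the smallest expected loss of an expert.

### 3.1. Proof of Theorem 1

A shattered set yields a star of the same size, so the VC dimension is at most $\mathfrak s$. The three cases are therefore exclusive and exhaustive.

**Case (i).** Let $r=\mathfrak s+1$. Consider the matrix whose rows are the patterns on $P$ and whose columns are the experts.

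Suppose that rows $\ell_{x_i,y_i}$ and columns $h_i$, for $0\le i\le r$, formed an identity matrix or its complement. For $i\ge1$ we would have $h_j(x_i)\ne h_0(x_i)$ exactly when $j=i$. This is a star of size $\mathfrak s+1$, which is impossible. Hence the matrix has neither kind of submatrix of order $r+1$. This has three consequences.

First, one-sided stars in $P$ have size at most $r$, because such a star is the complement of an identity matrix. As $P$ is arbitrary, $s(0)\le r$.

Second, a minimal teaching set $D$ for a pattern $\lambda$ has at most $2r$ elements. By minimality, for each $h\in D$ some row agrees with $\lambda$ on $D\setminus\{h\}$ and differs from it at $h$. The elements of $D$ with $\lambda(h)=0$, together with their rows, form an identity matrix. Those with $\lambda(h)=1$ form the complement of one. Algorithm 1 thus makes at most $2r+1=2\mathfrak s+3$ queries per round.

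Third, Lemma 9 applies. Let $f=f(r)$, and give the column groups to the algorithm. On a subset $S$ of one column group, the rows of one row group form a chain, so they have at most $|S|+1$ distinct restrictions. Since $|S_k|\le2^k$,
$$n_k\le f\sum_G\big(|S_k\cap G|+1\big)\le2f^22^k.\tag{3}$$

We now analyze the estimator. Condition on the past and on the sets $S_k$. For every level $k$ and group $G$, exactly one $\lambda$ passes the test in step 5, namely the restriction of $\ell_t$. When it passes, the player knows $\ell_t$ on $S_k\cap G$ and can compute both $u_k$ and $u_{k-1}$ on $G$. This triple $(k,G,\lambda)$ is drawn with probability $1/((K+1)n_k)$. Hence
$$\mathbb E_tL_t=\mathbb E_t\sum_{k=0}^K(u_k-u_{k-1})=\ell_t.$$
The sets $S_k$ are nested, so $L_t\ge0$.

For $k\ge1$ we have $(u_k-u_{k-1})^2\le\mathbb 1\{u_{k-1}<\ell_t\}$. Lemma 8 gives
$$\mathbb E_t\big\langle q_t,(u_k-u_{k-1})^2\big\rangle\le2fr\,2^{-k},\tag{4}$$
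and this holds trivially for $k=0$. By (3) and (4),
$$\mathbb E_t\langle q_t,L_t^2\rangle=(K+1)\sum_{k=0}^K\mathbb E_t\Big[n_k\big\langle q_t,(u_k-u_{k-1})^2\big\rangle\Big]\le4f^3r(K+1)^2.$$
We take $\eta$ from Lemma 7 with $\beta=W=0$. The regret is at most $4(K+1)\sqrt{f^3rT\ln N}$.

**Case (ii).** Take a star of size $n+1$ and set $y_i=h_i(x_i)$. On the experts $h_1,\dots,h_n$, the function $\ell_{x_{n+1},y_{n+1}}$ equals one everywhere. For $i\le n$, the function $\ell_{x_i,y_i}$ vanishes only at $h_i$. Thus $s(\alpha)=\infty$ for every $\alpha<1$, and the lower bound follows from (2), which is proved in Section 3.2.

For the upper bound we use the following theorem (Chazelle & Welzl, 1989, with the packing bound of Haussler, 1995). Suppose that any $m$ sets of a set system on $N$ points divide the points into $O(m^d)$ classes, where $d>1$. Then the points can be ordered so that each set separates $O(N^{1-1/d})$ consecutive pairs. The constant depends only on $d$ and on the constant in the hypothesis.

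Apply this to the sets $\{h\in P:h(x)=1\}$. The hypothesis is the growth condition on $\mathcal H$. We may therefore number the experts $0,\dots,N-1$ so that every pattern changes value at most $\chi=O(N^{1-1/d})$ times.

Let $J=\lceil\log_2N\rceil$ and $h^{(j)}=2^j\lfloor h/2^j\rfloor$. Then
$$\ell_t(h)-\ell_t(0)=\sum_{j=0}^{J-1}\delta_j(h),\qquad\text{where }\ \delta_j(h)=\ell_t(h^{(j)})-\ell_t(h^{(j+1)}).$$
The function $\delta_j$ is constant on each dyadic block of length $2^j$, and two queries reveal its value on a block. It is nonzero on at most $\chi$ blocks, because the ranges from $h^{(j+1)}$ to $h^{(j)}$ of distinct blocks share no consecutive pair.

Let $b=\lfloor(M-1)/2\rfloor$. The player follows $H_t\sim q_t$ and draws $j$ uniformly. It then selects at most $b$ blocks of level $j$, including block $I$ with probability
$$\pi_I=\min\Big\{1,\ \frac b2\Big(q_t(I)+\frac1N\Big)\Big\}.$$
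Such a selection exists because $\sum_I\pi_I\le b$ and the polytope $\{\pi:0\le\pi_I\le1,\ \sum_I\pi_I\le b\}$ has integral vertices. The player sets $L_t(h)=J\delta_j(h)/\pi_I$ on each selected block $I$, and zero elsewhere.

This uses at most $M$ queries, and $\mathbb E_tL_t=\ell_t-\ell_t(0)$. Moreover,
$$|L_t(h)|\le J\Big(1+\frac{2N}b\Big),\qquad
\mathbb E_t\langle q_t,L_t^2\rangle=J\sum_j\sum_I\frac{q_t(I)\,\delta_j(I)^2}{\pi_I}\le J^2\Big(1+\frac{2\chi}b\Big).$$
Lemma 7 with $\beta=0$ gives the bound.

**Case (iii).** Take $2^N$ shattered instances $x_B$, indexed by the sets $B\subseteq\{1,\dots,N\}$. Choose $h_i$ with $h_i(x_B)=\mathbb 1\{i\in B\}$. Every vector in $\{0,1\}^N$ is a pattern on this pool. The lower bound is now Theorem 2 of Seldin et al. (2014), whose adversary uses binary losses. The upper bound is their Theorem 1. ∎

### 3.2. Proof of Theorem 3

For (1), the player draws $M$ experts independently from $q_t$, follows the first and queries all of them. It takes $L_t$ to be the optimistic completion of $\ell_t$ from the queried set. Then $0\le L_t\le\ell_t$. By Lemma 8 with $f=1$,
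$$\mathbb E_t\langle q_t,\ell_t-L_t\rangle\le\alpha+\frac{s(\alpha)}{M+1}.$$
Lemma 7 applies with this value of $\beta$, with $V=1$ and with $W=0$.

For (2), take a one-sided $\alpha$-star of size $N\lceil2/\alpha\rceil$. Some $N$ of its experts have values of $\ell^0$ in a common interval of length $\alpha/2$. Use them as the pool. Under $\ell^i$, the expert $h_i$ is better than every other expert by at least $\alpha/2$.

Let $T_0=\min\{T,\lfloor N/(2M)\rfloor\}$ and run the player on the constant sequence $\ell^0$. Some $h_i$ is queried during the first $T_0$ rounds with probability at most $1/2$. On the constant sequence $\ell^i$, the player behaves in the same way until it queries $h_i$. With probability at least $1/2$, it therefore does not follow $h_i$ in these rounds. Every round has nonnegative regret, so the total is at least $\alpha T_0/4$. ∎

### 3.3. Proof of Theorem 5

**Upper bound.** Given $q_t$, consider the finite zero-sum game in which the player chooses $(H,S)$ with $|S|\le M-1$, the adversary chooses a pattern $\ell$, and the player pays $\ell(H)-\langle q_t,\underline\ell_S\rangle$. Against any mixed strategy $\mu$, some pair $(H,S)$ pays at most $g(M-1)$. By the minimax theorem, a random pair achieves this against every $\ell$.

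The player draws such a pair, follows $H$, queries $S\cup\{H\}$, and takes $L_t$ to be the optimistic completion from $S$. Lemma 7 applies with $\beta=g(M-1)$, $V=1$ and $W=0$.

**Lower bound.** Let $k=\lceil8T\ln n\rceil$, let $\mu$ attain $g=g(kM)$, and let $v=\min_h\mathbb E_\mu\ell(h)$. Run the player on independent draws from $\mu$. Let $\rho$ be the law of $\mathcal O_t$ at a uniformly random round $t$.

Call two patterns *far* if a set drawn from $\rho$ distinguishes them with probability greater than $1/(4T)$. The union of $k$ independent draws from $\rho$ fails to distinguish a given far pair with probability at most $e^{-k/(4T)}\le n^{-2}$. There are fewer than $n^2$ pairs. Hence some set $S$ with $|S|\le kM$ distinguishes all far pairs.

By the definition of $g$, some expert $h$ has $\mathbb E_\mu\underline\ell_S(h)\le v-g$. For each $\ell$, let $\phi(\ell)$ be a pattern that agrees with $\ell$ on $S$ and has the least loss at $h$. Let $\nu$ be the law of $\phi(\ell)$ for $\ell\sim\mu$. The best mean loss under $\nu$ is some $v'\le v-g$.

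Run the player with the same internal randomness on $(\ell_t)$ and on $(\phi(\ell_t))$. The patterns $\ell$ and $\phi(\ell)$ are never far, and in the first run $\mathcal O_t$ is independent of $\ell_t$. The observations of the two runs thus differ with probability at most $T\cdot1/(4T)=1/4$. If they do not differ, the total losses are equal, since $H_t\in\mathcal O_t$.

In each run, the total loss differs from the sum of its conditional means by a martingale of variance at most $T/4$. By Chebyshev's inequality, each deviation exceeds $\sqrt{2T}$ with probability at most $1/8$. So, with probability at least $1/2$, the second run satisfies
$$\sum_t\big(\mathbb E_{\ell\sim\nu}\,\ell(H_t)-v'\big)\ge Tg-2\sqrt{2T}.$$
The left side is always nonnegative. Taking its expectation gives the lower bound.

**The criterion.** If $g(m)\to0$ for some $m=N^{o(1)}$, take $M=m+1$ and $T=\lceil\ln^2N\rceil$.

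Conversely, suppose that the regret is $o(T)$ with $M,T=N^{o(1)}$. By restarting the player $\lceil\ln N\rceil$ times, we may assume that $T\to\infty$. We have $\ln n=N^{o(1)}$, by assumption or by Lemma 10. The lower bound then gives $g(m)\to0$ for $m=M\lceil8T\ln n\rceil=N^{o(1)}$. ∎

### 3.4. Proof of Theorem 6

Define $S_k$ and $u_k$ as in Algorithm 1, with a single group, and fix $b>0$. The player follows $H_t\sim q_t$ and draws $k$ uniformly. With probability $p_k=\min\{1,b/2^k\}$ it buys the losses on $S_k$ and sets $L_t=(K+1)(u_k-u_{k-1})/p_k$. Otherwise it sets $L_t=0$.

The estimator is nonnegative and unbiased, and the expected number of observations per round is at most $b$. Inequality (4) holds with $s$ in place of $fr$. We also have $1/p_k\le1+2^k/b$ and $\sum_k(u_k-u_{k-1})^2\le1$. Therefore
$$\mathbb E_t\langle q_t,L_t^2\rangle\le K+1+\frac{2s(K+1)^2}b.$$
By Lemma 7, the regret including costs is at most
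$$cbT+2\sqrt{(K+1)T\ln N}+2(K+1)\sqrt{2sT\ln N/b}.$$
For $c>0$, choose $b=(s/(c^2T))^{1/3}\ln N$. For $c=0$, let $b\to\infty$.

For the lower bound, use the pool from the proof of (2). If the player makes more than $N/4$ observations in expectation on the constant sequence $\ell^0$, its regret exceeds $cN/4$.

Otherwise, choose $i$ uniformly. In the run on $\ell^0$, the expert $h_i$ is ever observed with probability at most $1/4$. On a given round it is followed with probability $1/N\le1/2$. The run on $\ell^i$ is identical until $h_i$ is observed. On each round of that run, the player therefore follows another expert with probability at least $1/4$. The regret, averaged over $i$, is at least $\alpha T/8$. ∎

## 4. Discussion

We have characterized the classes for which limited advice can be sub-polynomial in the number of experts. For classifiers, the star number and the VC dimension separate three regimes, and the first needs only a constant budget. For general losses, one-sided stars are the only obstruction.

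Some quantitative questions remain open. Our constant $C_{\mathfrak s}$ is doubly exponential in $\mathfrak s\ln\mathfrak s$, whereas Theorems 3 and 6 depend polynomially on the star number. In the middle regime we have determined the exponent of $N$ for halfspaces, but not for every class. It would be interesting to know whether $\gamma_2$ always gives this exponent once the constant budget is large enough. Finally, we have counted queries and not computation, and our algorithms maintain a weight for every expert.

## A. Proof of Theorem 2

**First step: an information bound.** Let $\mu$ be a distribution on finitely many instances. In this appendix, inner products and norms of functions are those of $L_2(\mu)$.

For a function $\psi$ with $|\psi|\le1/2$, *environment $\psi$* draws $x\sim\mu$ independently on each round and sets $y=1$ with probability $(1+\psi(x))/2$. The mean loss of a classifier $h$ is then $\mathbb Ey-\langle\psi,h\rangle$. Let $\mathbb P_\psi$ be the joint law of the player's randomness and observations.

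The predictions of the experts in a set $\mathcal O$ divide the instances into at most $2^M$ cells. Let $\Pi_{\mathcal O}$ be conditional expectation given the cell. It is an orthogonal projection of rank at most $2^M$. The player's observation is a function of the cell and of $y$. For this pair, the divergence of environment $0$ from environment $\psi$ is
$$\mathbb E\Big[-\tfrac12\ln\big(1-(\Pi_{\mathcal O}\psi)^2\big)\Big]\le\|\Pi_{\mathcal O}\psi\|^2.$$
The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\psi)\le I(\psi),\qquad\text{where }\ I(\psi)=\mathbb E_0\sum_t\|\Pi_{\mathcal O_t}\psi\|^2.\tag{5}$$
We use the same definition of $I(\psi)$ for functions of any magnitude.

**Second step: the perturbations.** Take distributions that attain $\gamma_2(A)$ and mix each equally with the uniform distribution. The resulting $\mu$ and $q$ satisfy $\mu\ge1/(2n)$ and $q\ge1/(2N)$. Their weighted trace norm is at least $\gamma_2(A)/2$, because shrinking rows or columns cannot increase the trace norm.

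By duality of the trace and operator norms, there is a matrix $U$ of operator norm at most one such that
$$\sum_{x,h}\sqrt{\mu(x)q(h)}\,U_{xh}A_{xh}\ge\gamma_2(A)/2.$$
Set $\psi_h(x)=U_{xh}/\sqrt{\mu(x)q(h)}$. Then $|\psi_h|\le2\sqrt{nN}$, and for every function $\varphi$,
$$\sum_hq(h)\langle\psi_h,h\rangle\ge\frac{\gamma_2(A)}2,\qquad\sum_hq(h)\langle\psi_h,\varphi\rangle^2\le\|\varphi\|^2.\tag{6}$$
Applying the second inequality to an orthonormal basis of the range of $\Pi_{\mathcal O_t}$ gives $\sum_hq(h)I(\psi_h)\le2^MT$.

Fix $h_0\in P$ and let $\Delta_h=\langle\psi_h,h-h_0\rangle$. Since $\|h_0\|\le1$, inequality (6) gives $\sum_hq(h)\Delta_h\ge\gamma_2(A)/2-1$.

**Third step: the regret.** Let $R$ be the worst-case regret of the player, and let
$$\theta_h=\tfrac14\big(I(\psi_h)+2^MT\big)^{-1/2}.$$
As $T\ge nN$, we have $|\theta_h\psi_h|\le1/2$. By (5) and Pinsker's inequality, the laws in the environments $\theta_h\psi_h$ and $-\theta_h\psi_h$ are each within $1/4$ of $\mathbb P_0$ in total variation. Their overlap is therefore at least $1/2$.

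For any expert, its excess mean losses in these two environments are nonnegative and sum to at least $\theta_h\Delta_h$. Integrating over the overlap gives $2R\ge T\theta_h\Delta_h/2$. Equivalently,
$$\Delta_h\le\frac{16R}T\sqrt{I(\psi_h)+2^MT}.$$
Averaging over $q$ and using Jensen's inequality yields $\gamma_2(A)/2-1\le16R\sqrt{2^{M+1}/T}$. This proves the first claim.

**Fourth step: halfspaces.** Let $\operatorname{disc}(A)=\min_{\sigma\in\{\pm1\}^N}\|A\sigma\|_\infty$. We use two published results.

- For $d\ge2$, there are points $w_1,\dots,w_N\in\mathbb R^d$ whose incidence matrix with all halfspaces has discrepancy $\Omega(N^{1/2-1/(2d)})$ (Alexander, 1990; Chazelle et al., 1995).
- A matrix with $n\ge2$ rows satisfies $\operatorname{disc}(A)=O(\gamma_2(A)\sqrt{\ln n})$ (Matoušek et al., 2020).

Translate the points so that the origin lies outside their convex hull, and let $h_i(x)=\mathbb 1\{\langle w_i,x\rangle\ge1\}$. The matrix $A$ of this pool has $O(N^d)$ rows. They include the all-ones vector. For each subset of the points cut off by a halfspace, they also include that subset or its complement. Hence $\operatorname{disc}(A)$ is at least half the discrepancy of all halfspaces. It follows that $\gamma_2(A)=\Omega(N^{1/2-1/(2d)}/\sqrt{\ln N})$. ∎

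## B. Proof of Theorem 4

Let $\mathcal H$ be the disjoint union of the sets $\mathbb F_p^s\setminus\{0\}$ over all primes $p$. For $z\in\mathcal H$, let $\ell_z(h)=1$ if $z$ and $h$ belong to the same space and $z\cdot h=1$. Otherwise let $\ell_z(h)=0$.

In a one-sided star of size at least two, all the vectors belong to one space, and $(z_i-z_0)\cdot h_j$ vanishes exactly when $j\ne i$. The $h_j$ are thus linearly independent, and $s(0)\le s$. A set of experts on which all binary patterns occur is a one-sided star. By Sauer's lemma, there are at most $(M+1)^s$ patterns on any $M$ experts.

Let $a=3(T(M+1)^s)^{1/(s+1)}$ and choose a prime $p\in[a,2a]$. The pool is $P=\mathbb F_p^s\setminus\{0\}$. Its size is $N_0=p^s-1\le6^sT(M+1)^s$.

Let $\mu$ be uniform on $z\in P$. Put $\beta=p^{s-1}/N_0\in[1/p,1/2]$ and $\psi_h(z)=\ell_z(h)-\beta$. For $z\ne z'$, at most $p^{s-2}\le N_0\beta^2$ experts have loss one under both. Hence
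$$\sum_h\psi_h(z)\psi_h(z')\le0\quad(z\ne z'),\qquad\sum_h\psi_h(z)^2\le N_0\beta.\tag{7}$$
By symmetry, the same holds with the roles of $z$ and $h$ exchanged.

In environment $h$, draw $z$ independently on each round with probability $\mu(z)(1-\psi_h(z)/4)$. The mean loss of $h$ is $\beta-\beta(1-\beta)/4$. By the symmetric form of (7), every other expert has mean loss at least $\beta$. The gap is therefore at least $1/(8p)$.

The losses on a set $\mathcal O$ divide the values of $z$ into at most $(M+1)^s$ cells $\Gamma$. Let $\Pi_{\mathcal O}$ be conditional expectation given the cell under $\mu$. By (7),
$$\sum_h\|\Pi_{\mathcal O}\psi_h\|^2=\sum_\Gamma\frac1{N_0|\Gamma|}\sum_h\Big(\sum_{z\in\Gamma}\psi_h(z)\Big)^2\le\beta(M+1)^s.$$

We have $x-\ln(1+x)\le\frac43x^2$ for $|x|\le1/4$. The one-round divergence of the observation under $\mu$ from that in environment $h$ is thus at most $\|\Pi_{\mathcal O}\psi_h\|^2/12$. By the chain rule, the divergence over the whole game, averaged over $h$, is at most
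$$\frac{T\beta(M+1)^s}{12N_0}\le\frac{T(M+1)^s}{3p^{s+1}}\le\frac1{27}.$$
By the inequalities of Pinsker and Jensen, the fraction of rounds on which the player follows $h$ in environment $h$ is on average at most $1/N_0+1/4\le3/4$. The regret is at least $T/(32p)\ge T/(64a)$, which is the claimed bound. ∎

## C. Proof of Lemma 9

Form a directed bipartite graph on the rows and the columns. An arc points from a row to a column if their entry is one, and from the column to the row otherwise. Write $\mathrm{In}(u)$ and $\mathrm{Out}(u)$ for the neighborhoods of a vertex $u$.

A *matching* is a list of arcs $u_i\to v_i$, with all $u_i$ on the same side, such that $v_j\to u_i$ whenever $i\ne j$. There are two kinds, according to the side of the $u_i$. They correspond to permutation submatrices and to their complements, so every matching has size at most $r$. The *weight* of the graph is the sum of the largest sizes of the two kinds. It is at most $2r$, and it does not increase in induced subgraphs.

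We use two facts.

**(a)** For an arc $u\to v$, the subgraph on $\mathrm{In}(u)\cup\mathrm{Out}(v)$ has strictly smaller weight. Indeed, any matching in it whose arcs start on the side of $u$ can be extended by $u\to v$.

**(b)** If a set is covered by out-neighborhoods of vertices from one side, then at most $r$ of these neighborhoods cover it. In a minimal cover each vertex has a private neighbor, and these pairs form a matching. The same holds for in-neighborhoods.

Call a coloring *good* if every row color and column color together induce an acyclic graph. Two incomparable rows create a directed cycle of length four, so a good coloring proves the lemma. We show by induction on $w$ that a graph of weight at most $w$ has a good coloring with $f_w$ colors per side. A graph of weight zero has no arcs, so $f_0=1$.

**First step: layers.** Choose a row $\rho$ of least out-degree. Let $V_i$ be the set of vertices at directed distance $i$ from $\rho$. No arc goes from $V_i$ to $V_j$ when $j\ge i+2$. We claim that each $V_i\cup V_{i+1}$ has a good coloring with $F=rf_{w-1}^r$ colors per side. For $i=0$ this subgraph is already acyclic.

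Let $i\ge2$. By (b), the layer $V_i$ is covered by the sets $\mathrm{Out}(v)$ of at most $r$ vertices $v\in V_{i-1}$. Each such $v$ has an in-neighbor $u\in V_{i-2}$. All arcs between $u$ and $V_{i+1}$ point to $u$, so $V_{i+1}\subseteq\mathrm{In}(u)$. By (a), the layer $V_i$ splits into at most $r$ parts, each of which has weight at most $w-1$ together with $V_{i+1}$.

Let $i=1$ and $z\in V_2$. Some column lies in $\mathrm{Out}(\rho)\setminus\mathrm{Out}(z)$. Since $\rho$ has least out-degree, some column $u$ lies in $\mathrm{Out}(z)\setminus\mathrm{Out}(\rho)$. This means that $z\to u\to\rho$. By (b), the layer $V_2$ is covered by at most $r$ sets $\mathrm{In}(u)$ with $u\to\rho$. As $V_1=\mathrm{Out}(\rho)$, fact (a) splits $V_2$ into at most $r$ parts, each of which has weight at most $w-1$ together with $V_1$.

In both cases, apply the induction hypothesis to each part together with the unsplit layer. Color a vertex of the split layer by its part and its color there. Color a vertex of the unsplit layer by the tuple of its colors. This proves the claim.

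**Second step: the remaining vertices.** No arc leaves the set of vertices reachable from $\rho$. Remove this set and repeat the first step in the remaining graph. If only columns remain, make them one last layer.

Concatenate the resulting lists of layers. Insert at least one empty layer between successive lists, in such a way that rows always have even indices and columns have odd indices. Every arc between non-consecutive layers now points to the earlier layer. Every two consecutive layers have a good coloring with $F$ colors per side.

**Third step: the coloring.** Color a vertex of $V_i$ by three labels: the residue of $i$ modulo 4, its color in $V_{i-1}\cup V_i$, and its color in $V_i\cup V_{i+1}$.

Fix a row color and a column color. Their residues are $a$ and $a+1$ modulo 4, in some order. The subgraph they induce consists of pieces contained in $V_i\cup V_{i+1}$ for $i\equiv a$. Each piece is acyclic. Layers of different pieces are not consecutive, so all arcs between pieces point to the earlier piece. The subgraph is therefore acyclic.

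We may take $f_w=4F^2$ and $f(r)=f_{2r}$. ∎

## D. Proof of Lemma 10

The argument follows the hide-and-seek bound of Shamir (2014). Suppose that the predictions of some $m=12MT$ experts take all $2^m$ joint values. Let $\mu$ be uniform on one instance for each value. For these experts, the signs $\sigma_h=2h-1$ are independent and uniform.

We use the notation of Appendix A. By Pinsker's inequality, $\|\Pi_{\mathcal O}\sigma_h\|^2$ is at most twice the mutual information between $\sigma_h$ and the cell. By independence, the sum of these informations is at most the entropy of the cell. Hence
$$\sum_h\|\Pi_{\mathcal O}\sigma_h\|^2\le2M\ln2.$$
By (5), one of the $m$ experts satisfies
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{\sigma_h/2})\le\frac{MT\ln2}{2m}\le\frac1{32}.$$
The two laws are then within $1/8$ in total variation.

The player observes its own total loss, whose mean in environment $0$ is $T/2$. Its mean in environment $\sigma_h/2$ is therefore at least $3T/8$. In that environment the expert $h$ has expected total loss $T/4$. The regret is at least $T/8$, contrary to the assumption.

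No such set of $m$ experts exists. By Sauer's lemma there are at most $(N+1)^m$ prediction vectors, and each gives at most two patterns. ∎
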